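# Prescribing the Euler Characteristic Transform of a Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euler Characteristic Transform (ECT) determines an embedded simplicial complex. Wang and Rieck use this fact to give geometric meaning to simplicial message passing, which computes the ECT on finite grids and approximates it in $L^1$. We show that these two guarantees cannot be strengthened to a guarantee about shape that is independent of the mesh size. Let $X$ and $Y$ be closed connected surfaces of the same genus in $\mathbb R^3$, with $Y$ in the interior of the convex hull of $X$. We prove that (i) if both are meshes, an arbitrarily small perturbation of a subdivision of $X$ has the ECT of $Y$, exactly on a given generic grid and up to an arbitrarily small $L^1$ error, and (ii) if $X$ is smooth, a $C^1$ surface arbitrarily close to $X$ has exactly the ECT of $Y$ on almost every half-space. In particular, there is an embedded $C^1$ torus whose ECT agrees almost everywhere with that of the empty set. By a uniqueness theorem of Fu, $C^1$ cannot be replaced by $C^{1,1}$.

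## 1 Introduction

The ECT records the Euler characteristic of the part of a shape that lies in each half-space. It is injective on simplicial complexes [1–3], which makes it a natural yardstick for geometric learning. Wang and Rieck [4] use it to interpret their Geometric Simplicial Weisfeiler–Lehman (GSWL) test. They show that geometry-aware message passing computes any prescribed grid of ECT values on a finite family of complexes. For a fixed abstract complex, they also show that approximate recovery of coordinates approximates the whole transform in the $L^1$ distance $d_{\mathrm{ECT}}$.

Injectivity, however, concerns the exact transform on all half-spaces. What do exact samples and a small $L^1$ error reveal about a mesh of unrestricted size? One might hope that they control its area or enclosed volume, or at least that error zero determines a $C^1$ limit of meshes. We show that neither is true.

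**Our contributions.**

1. **Flexibility of meshes:** We determine exactly which functions are $L^1$ limits of ECTs of small perturbations of a given closed connected mesh. They are all the integer-valued functions that satisfy two evident necessary conditions. Finitely many values can be prescribed exactly at the same time (Theorem 1).
2. **Exact counterexamples:** Every tame function of this kind is, almost everywhere, the ECT of a $C^1$ surface close to a given smooth one (Theorem 2). Thus $d_{\mathrm{ECT}}$ does not separate $C^1$ spheres.
3. **Consequences for message passing:** A quantity that is continuous both in $d_{\mathrm{ECT}}$ and under small perturbations of the mesh depends only on the Euler characteristic. Surface area, which the architecture of [4] computes at depth zero, is nowhere continuous in $d_{\mathrm{ECT}}$ (Corollaries 1–2).

**Related work.** Injectivity for definable sets [2, 3] rests on Schapira's inversion formula [5]. Beyond definable sets, Fu's uniqueness theorem [6] recovers the normal cycle of a set from its ECT on almost every half-space. It applies to sets of positive reach [7], so two closed $C^{1,1}$ surfaces whose transforms agree almost everywhere coincide. For a closed plane curve, the ECT is generically half the number of crossings with a line, and uniqueness persists down to rectifiable curves by work of Fast [8] and Richardson [9]. To our knowledge, Theorem 2 is the first counterexample among $C^1$ or even Lipschitz surfaces.

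George et al. [10] prove forward stability for a fixed abstract complex. Marsh and Beers [11] prove it for one-dimensional shapes of controlled curvature, and they observe that nearby shapes can have distant transforms. Fasy et al. [12] study small features that finitely many directions can miss. Theorem 1 gives the full extent of the instability for closed surfaces, and the shapes it confuses differ in bulk.

Our construction borrows its organization from convex integration [13–15]: the error is removed in stages, by covering arguments, with summable $C^1$ increments. The passage to the limit uses the interleaving idea of Cohen-Steiner, Edelsbrunner and Harer [16].

> Earlier examples show that a small perturbation can change the ECT. We show that it can turn the ECT into that of a different, prescribed shape.

## 2 Background

We fix notation and recall two ways of computing the transform.

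### 2.1 Surfaces and half-spaces

Unless stated otherwise, a *surface* is compact, has no boundary, and is embedded in $\mathbb R^3$. It is either *smooth* ($C^\infty$) or a *mesh*, meaning the support of an embedded simplicial complex $(K,\mathbf x)$.

We identify $(\nu,t)\in\mathcal H=S^2\times\mathbb R$ with the half-space $H=\{y:y\cdot\nu\le t\}$ and give $\mathcal H$ the measure $d\nu\,dt$. The opposite half-space is $\bar H=(-\nu,-t)$. A subset of $\mathcal H$ is *symmetric* if it is closed under $H\mapsto\bar H$, and we identify symmetric sets with sets of planes. A function $g$ is *odd* if $g(\bar H)=-g(H)$ almost everywhere. It is *piecewise constant* if it is locally constant outside a closed null set. Angles between planes lie in $[0,\pi/2]$.

### 2.2 The Euler characteristic transform

Write $E_X(H)=\chi(X\cap H)$ and $d_{\mathrm{ECT}}(X,Y)=\|E_X-E_Y\|_1$. For a mesh,

$$E_X(H)=\sum_{\sigma\in K}(-1)^{\dim\sigma}\,\mathbf 1\{\sigma\subseteq H\}.\tag{1}$$

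For a smooth surface and almost every $\nu$, the height $y\cdot\nu$ is a Morse function, and

$$E_X(\nu,t)=\sum_{y\text{ critical},\ y\cdot\nu\le t}(-1)^{\operatorname{index}(y)}.\tag{2}$$

The number of critical points in a region of $X$, integrated over $\nu$, is twice the total absolute Gaussian curvature of that region. In particular, $E_X$ is locally integrable.

The planes through a vertex of a mesh form a closed null set, as do the tangent planes of a smooth surface. Outside this set, $E_X$ is locally constant and the plane meets $X$ in circles. Hence

$$E_X(H)+E_X(\bar H)=\chi(X).\tag{3}$$

**Definition 1 (Targets).** A *target* for a connected surface $X$ is a locally integrable function $f:\mathcal H\to\mathbb Z$ such that, almost everywhere,

$$f(H)+f(\bar H)=\chi(X),\qquad\text{and}\qquad f(H)=0\ \text{ if }H\cap X=\emptyset .$$

A target is *tame* if it is piecewise constant and vanishes on the half-spaces that miss some fixed compact set $\Omega\subset\operatorname{int}\operatorname{conv}X$.

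If $Y\subset\operatorname{int}\operatorname{conv}X$ is a surface with $\chi(Y)=\chi(X)$, then $E_Y$ is a tame target. If $X$ is a torus, so is $f=0$.

## 3 Carving a surface

This section applies to meshes and smooth surfaces alike. Accordingly, all modifications are piecewise linear (PL) or smooth.

The *panels* of a mesh are its open triangles. Panels of a smooth surface are finitely many flat open triangles in it, with disjoint closures. Over each panel we erect a pyramid with apex above the barycenter, on a side that contains an interior point of $\operatorname{conv}X$. We take these pyramids so low that their interiors are pairwise disjoint, miss $X$, and lie in $\operatorname{conv}X$.

**Definition 2 (Carving).** A *carving* of $X$ replaces each panel by the graph of a compactly supported function $u\ge0$ that stays below the roof of the pyramid. Its *height* is $\sup u$ and its *slope* is $\sup|\nabla u|$. Points over the support of $u$ are *carved*.

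A carving is embedded and has the same convex hull as $X$. We say that a plane *cuts* a panel if it meets the panel without containing it. Since supports are compact, such a plane always meets the uncarved part of the panel in a set containing a segment.

Choose orthonormal coordinates $(x,z)=(x_1,x_2,z)$ in which a panel lies in $\{z=0\}$, with its pyramid above it. Let $I$ be a compact segment of the $x_1$-axis in the panel, let $I'$ be a slightly longer one, and let $k\neq0$. Fix a function $r\ge0$ supported in $I'\times[-3,3]$, with $|\partial_2r|\le2|k|$ and $r=2|k|+kx_2$ on $I\times[-1,1]$. The *ridge* of width $w$ and inclination $k$ along $I$ is the graph of

$$r_w(x)=w\,r(x_1,x_2/w).$$

Its *flank* is the flat piece over $I\times[-w,w]$. The flank has a normal of our choosing, yet the transform barely notices the ridge.

**Lemma 1 (Ridges).** *Let $e$ be the direction of $I$. There is a constant $C$, independent of $w$, such that the ridge leaves $E(\nu,\cdot)$ unchanged for every $\nu$ outside the band $\{|\nu\cdot e|\le Cw\}$. This band contains all normals of the ridge. As $w\to0$, the change in area and the $L^1$ change in $E$ both tend to zero.*

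Our second modification changes the transform with a definite sign. Put $H(p,s)=\{z\le p\cdot x+s\}$. In these coordinates, $d\nu\,dt=(1+|p|^2)^{-2}\,dp\,ds$.

**Lemma 2 (Dimples).** *For each sign $\pm$ there are a function $b$ supported in the unit disc, with $|b|\le1$ and $|\nabla b|\le1$, and a set $\Gamma\subset\{|p|\le1,\ |s|\le2\}$ of positive volume, with the following property. Replacing a flat piece of $\{z=0\}$ by the graph of $b$ changes $E(H(p,s))$ by $\pm\mathbf 1_\Gamma(p,s)$ almost everywhere.*

A flank of width $w$ has room for about $1/w$ dimples, each affecting a set of half-spaces of measure about $w$. Their combined effect therefore persists as $w\to0$, while the effect of the ridge disappears. This gives our main tool.

**Proposition 1 (Correction).** *Let $X$ be a surface with panels, and let $0<\theta\le\pi/2$. Let $W$ be an open set of planes, each cutting a panel at an angle less than $\theta$. Let $g:\mathcal H\to\mathbb Z$ be odd, integrable and piecewise constant. For every $\varepsilon>0$ there is a carving $X'$ of height less than $\varepsilon$ and slope at most $3\tan\theta$ such that*

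$$\|E_{X'}-E_X-g\mathbf 1_W\|_1<\varepsilon,\qquad|\operatorname{area}X'-\operatorname{area}X|<\varepsilon .$$

*In the smooth case there are also an open set $B=-B\subset S^2$ of area less than $\varepsilon$ and a closed set $A\subset W\cup(B\times\mathbb R)$ such that $A$ contains every tangent plane at a carved point, and $E_{X'}=E_X$ almost everywhere outside $A$.*

For $\theta=\pi/2$ the slope bound is void. All proofs are in Appendix A.

## 4 Prescribing the Euler characteristic transform

### 4.1 Approximate realization by meshes

**Theorem 1 (Flexibility of meshes).** *Let $X$ be a connected mesh, $f$ a target for $X$, and $\varepsilon>0$. Let $H_1,\dots,H_m$ be half-spaces whose planes are distinct and meet $\operatorname{int}\operatorname{conv}X$, and let $n_1,\dots,n_m\in\mathbb Z$. Then there are a subdivision $(K,\mathbf x)$ of $X$ and an embedding $\mathbf x'$ of $K$, with $|\mathbf x_v-\mathbf x'_v|<\varepsilon$ for every vertex $v$, whose support $Z$ satisfies*

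$$\|E_Z-f\|_1<\varepsilon,\qquad|\operatorname{area}Z-\operatorname{area}X|<\varepsilon,\qquad E_Z(H_i)=n_i\ \text{ for all }i.$$

*Moreover, $Z\subset\operatorname{int}\operatorname{conv}X$, and no vertex of $Z$ lies on the plane of any $H_i$.*

The class of targets cannot be enlarged. Suppose that $Z_j$ arises from subdivisions of $X$ by displacements tending to zero, and that $\|E_{Z_j}-f\|_1\to0$. A subsequence then converges almost everywhere, so $f$ is integer-valued and inherits both conditions of Definition 1.

### 4.2 Exact realization by $C^1$ surfaces

**Theorem 2 (Exact realization).** *Let $X$ be a connected smooth surface, $f$ a tame target for $X$, and $\varepsilon>0$. There is a $C^1$ embedding $F:X\to\mathbb R^3$ with $|F(y)-y|<\varepsilon$ for all $y$, whose image $Z$ has the following property. For almost every $\nu$, and then for almost every $t$, the slice $Z\cap\{y\cdot\nu\le t\}$ is a compact topological surface with boundary, and its Euler characteristic is $f(\nu,t)$.*

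For a torus and $f=0$, almost every slice has Euler characteristic zero. For the unit sphere and $f=E_Y$, with $Y$ the concentric sphere of radius $1/2$, we obtain two $C^1$ spheres at ECT distance zero whose enclosed volumes differ by a factor close to $8$. By Fu's theorem [6, 7], neither example can be $C^{1,1}$.

*Proof sketch.* Repeating Proposition 1 drives the error to zero, but the slopes involved need not decrease. We therefore follow each correction with further ridges, placed so that every plane through the interior of the convex hull crosses the surface somewhere at a very small angle. The next correction then needs only very small slopes, and the surfaces converge in $C^1$. Each stage disturbs previously settled values only in a set of directions of summable area. Hence the topology of almost every slice eventually stabilizes. The full argument is in Appendix A.3.

## 5 Connection to simplicial message passing

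Section 5 of [4] gives two guarantees: exact values on a grid, and an error bound in $d_{\mathrm{ECT}}$ for bounded embeddings of one abstract complex. Both can be met by the transform of the wrong shape.

**Corollary 1 (Matching transforms on one complex).** *Let $X,Y$ be connected meshes of the same genus, with $Y\subset\operatorname{int}\operatorname{conv}X$. Fix $\varepsilon>0$ and a finite grid of half-spaces whose planes avoid the vertices of $Y$. There is one abstract complex with three embeddings, having supports $X$, $Z$ and $Y$, such that:*

1. *corresponding vertices of $X$ and $Z$ are within $\varepsilon$, and so are the two areas;*
2. *$E_Z=E_Y$ on the grid, and $d_{\mathrm{ECT}}(Z,Y)<\varepsilon$.*

A *descriptor* is a map $\Theta$ from connected meshes, viewed as sets, to a metric space. It is *ECT-continuous* if $d_{\mathrm{ECT}}(Z_j,Y)\to0$ implies $\Theta(Z_j)\to\Theta(Y)$. It is *geometrically continuous* if $\Theta(Z_j)\to\Theta(X)$ whenever $Z_j$ arises from subdivisions of $X$ by displacements tending to zero and $\operatorname{area}Z_j\to\operatorname{area}X$.

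**Corollary 2 (Continuous descriptors).** *A descriptor that is both ECT-continuous and geometrically continuous is a function of the Euler characteristic. Area, enclosed volume and diameter each fail to be ECT-continuous at every connected mesh.*

The architecture of [4] includes area among its initial triangle features, so a sum readout returns the total area without any message passing. Thus even the triangulation-independent outputs of this architecture cannot all be recovered from an approximate ECT, uniformly over meshes.

### 5.1 Limitations

Our examples do not contradict [4] or [10], whose bounds depend on the abstract complex. We give no upper bound on the number of simplices in Theorem 1, and our meshes have thin triangles and large total curvature. Theorem 2 asserts equality almost everywhere, which is the notion that $d_{\mathrm{ECT}}$ detects. We make no claim about the remaining half-spaces or about individual Betti numbers. We treat only closed surfaces in $\mathbb R^3$.

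## 6 Conclusion

The ECT determines a mesh, yet arbitrarily small perturbations of one mesh bring its transform close to every target, and $C^1$ surfaces attain every tame target exactly. Any passage from ECT accuracy to geometric accuracy, for simplicial message passing or another model, must therefore restrict the complexity or regularity of the shapes. It remains open for which $\alpha\in(0,1)$ the distance $d_{\mathrm{ECT}}$ separates $C^{1,\alpha}$ surfaces.

## Appendix A: Full proofs

### A.1 Carving

By (1) and (2), the change in $E$ caused by a local modification depends only on the modified piece. Such changes add, and they transform naturally under affine maps.

**Proof of Lemma 1.** Take $C=2\sup|\partial_1r|$, and suppose that $|\nu\cdot e|>Cw$. Over each segment $I'\times\{x_2\}$, the height $y\cdot\nu$ is strictly monotone both before and after the modification, with the same end values. Matching points of equal height gives a height-preserving homeomorphism that is the identity outside the rectangle $I'\times[-3w,3w]$. So $E(\nu,\cdot)$ is unchanged. The $x_1$-derivative of the height never vanishes, so $\nu$ is not a normal of the ridge.

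The change in $E$ is supported in a bounded range of $t$. In the PL case, the number of simplices in the ridge is independent of $w$. By (1), the change is then uniformly bounded, and it is supported over a band of area $O(w)$. In the smooth case,

$$\det D^2r_w(x)=\det D^2r(x_1,x_2/w),$$

so the ridge has total absolute curvature $O(w)$, and (2) applies. In both cases the $L^1$ change is $O(w)$. The change in area is also $O(w)$, since the slope is bounded and the support has area $O(w)$. ∎

**Proof of Lemma 2.** Replace a triangle $v_1v_2v_3$ by the cone over its boundary with apex $a$. Let $\iota_a,\iota_1,\iota_2,\iota_3$ indicate whether these four points lie in $H$. By (1), the change in $E(H)$ is

$$\iota_a\prod_i(1-\iota_i)-(1-\iota_a)\prod_i\iota_i.\tag{4}$$

For the PL case, inscribe an equilateral triangle in the unit circle and take $a=(0,0,-\tfrac12)$. If $H(p,s)$ contains all the $v_i$, then it contains $a$, so the second term vanishes. The first term is the indicator of

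$$\Gamma=\{-\tfrac12\le s<-\max_ip\cdot v_i\}.$$

This set has positive volume, and $\max_ip\cdot v_i\ge|p|/2$ gives the required bounds.

For the smooth case, take $b(x)=\beta(|x|)$, where $\beta'(\rho)=\rho\,e^{-1/(1-\rho^2)}$ for $\rho<1$ and $\beta(\rho)=0$ for $\rho\ge1$. On $(0,1)$ the function $\beta'$ has a single critical point, which is its maximum. If $|p|>\max\beta'$, then $b-p\cdot x$ has no critical point. If $0<|p|<\max\beta'$, it has two, both on the ray through $p$. The Hessian eigenvalues are $\beta''$ and $\beta'/\rho$, so the inner point is a minimum and the outer one is a saddle. The function increases along the ray between them. By (2), $E$ increases by one exactly when $s$ lies between the two critical values, both of which lie in $[-2,2]$.

For the negative sign, use $-b$. Reflection in $\{z=0\}$ maps $H(p,s)$ to the opposite of $H(-p,-s)$. By (3), the change is therefore $-\mathbf 1_{-\Gamma}$. ∎

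**Proof of Proposition 1.** Fix $\kappa\ge3$ such that at most one eighth of the volume of $\Gamma$ lies in $\{|p_1|\le4/\kappa\}$. We carve in rounds. For the current carving $X'$, put

$$g'=g-(E_{X'}-E_X),\qquad\Delta=\int_W|g'|.$$

The function $g'$ is odd, integrable and piecewise constant. We show that if $\Delta>0$, one round reduces $\Delta$ by a fixed factor.

*Boxes.* Let $U\subset W$ be the open set of planes near which $g'$ is constant and nonzero. Each $P\in U$ cuts a panel at an angle less than $\theta$ and contains a segment of its uncarved part. Choose coordinates in which this segment is $[-\ell,\ell]\times\{0\}$ and $P=\{z=kx_2\}$, where $0<|k|<\tan\theta$. Consider the boxes

$$R=\{H(p,s):|p-(0,k)|\le\lambda,\ |s|\le2\lambda\ell\}.$$

We allow all $\lambda\le|k|$ so small that $R\subset U$ and the density $(1+|p|^2)^{-2}$ varies on $R$ by a factor of at most $2$. Then $g'$ is constant on $R$.

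These boxes shrink homothetically to $P$. We apply Vitali's covering theorem in the manifold of planes, in the form where the regularity constant may depend on the point [17, Ch. IV, §3]. It gives finitely many boxes which, together with their opposites, are pairwise disjoint and carry at least half of $\Delta$.

*Ridges.* If $|g'|=n$ on a chosen box, take $n$ copies of its segment. Shift each copy to a line $x_2=\tau$, with $(|k|+\lambda)|\tau|\le\lambda\ell/2$. Choose the shifts so that the copies, for all boxes together, lie on distinct lines and stay in the uncarved part. They then cross in finitely many points. Delete small neighborhoods of these points, keeping at least half of each copy. Along the remaining pieces, erect ridges of inclination $k$ and width $w$. Their number is independent of $w$, and their supports are disjoint for small $w$.

*Dimples.* Fix one copy. Its flanks lie in the plane $z=kx_2+\eta$, where $\eta=2|k|w-k\tau$. Put $x^j=(j\kappa w,\tau)$ for $j\in\mathbb Z$. Whenever the disc of radius $w$ about $x^j$ lies under a flank of this copy, add the function

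$$\lambda w\,b\big((x-x^j)/w\big),$$

where $b$ is the dimple whose sign is that of $g'$ on $R$. For small $w$ there are at least $\ell/(2\kappa w)$ such dimples. The flank has height at least $|k|w\ge\lambda w$, so the resulting function is nonnegative. Its height is $O(w)$, and its slope is at most $3|k|$ for small $w$.

Write $q=p-(0,k)$. By Lemma 2 and an affine change of coordinates, dimple $j$ changes $E(H(p,s))$ by $\pm\mathbf 1_{\Gamma_j}$, where

$$\Gamma_j=\Big\{(p,s):\Big(\frac q\lambda,\ \frac{s+q\cdot x^j-\eta}{\lambda w}\Big)\in\Gamma\Big\}.$$

This set has $dp\,ds$-volume $\lambda^3w|\Gamma|$. On it we have $|q|\le\lambda$ and, for small $w$,

$$|s|\le2\lambda w+\lambda(\ell+|\tau|)+|\eta|\le2\lambda\ell .$$

Thus $\Gamma_j\subset R$. The tangent planes of the model dimple also satisfy $|p|\le1$ and $|s|\le2$, so the same estimate puts the tangent planes of dimple $j$ in $R$.

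*Gain.* If $i\ne j$, a point of $\Gamma_i\cap\Gamma_j$ satisfies $|q\cdot(x^i-x^j)|\le4\lambda w$, and hence $|q_1|\le4\lambda/\kappa$. Let $\mu=\sum_j\mathbf 1_{\Gamma_j}$. Outside this slab we have $\mu\in\{0,1\}$, so $1-|1-\mu|=\mu$. Inside it, $1-|1-\mu|\ge-\mu$. The slab contains at most one eighth of each $\Gamma_j$.

Let $d$ be the minimum of the density on $R$. The measure of $R$ satisfies $|R|\le8\pi d\lambda^3\ell$, and therefore

$$\int_R\big(1-|1-\mu|\big)\ \ge\ \frac{\ell}{2\kappa w}\,\lambda^3w|\Gamma|\Big(\frac{7d}8-\frac{2d}8\Big)\ \ge\ c\,|R|,\qquad c=\frac{5|\Gamma|}{128\pi\kappa}.$$

For the $n$ copies together, $|n-\sum_i\mu_i|\le\sum_i|1-\mu_i|$. So the dimples reduce $\int_R|g'|$ by at least $cn|R|$. By oddness they do the same on the opposite box, and they have no effect elsewhere. In total, they reduce $\Delta$ by at least $c\Delta/2$.

*Iteration.* In round $i\ge1$, use Lemma 1 to choose $w$ so small that the ridges change $E$ by less than $\min(c\Delta/4,\,2^{-i-1}\varepsilon)$ in $L^1$. Require also that the height, the change in area and the total area of the bands be less than $2^{-i-1}\varepsilon$. Each round then multiplies $\Delta$ by at most $1-c/4$. Stop when $\Delta<\varepsilon/2$. Outside $W$ only the ridges have changed $E$, by less than $\varepsilon/2$ in total, which proves the $L^1$ bound.

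Finally, let $A$ be the union of all boxes, their opposites, and the products of all bands with $\mathbb R$. Let $B$ be a small symmetric open neighborhood of the bands. ∎

### A.2 Meshes

**Proof of Theorem 1.** Let $W$ be the set of planes that cut a triangle of $X$ at an angle less than $\pi/2$. Since $X$ is connected, a plane that meets $\operatorname{conv}X$ and contains no vertex cuts a triangle. Hence almost every plane meeting $\operatorname{conv}X$ lies in $W$.

The function $f-E_X$ is thus odd, integrable, integer-valued, and zero almost everywhere outside $W$. Approximate it in $L^1$ by an odd integer-valued step function $g$, and apply Proposition 1. This gives a PL carving that is as close as we wish to $X$ in position and area, and whose transform is as close as we wish to $f$. It arises by moving the vertices of a subdivision of $X$.

Next, contract the carving slightly towards an interior point of $\operatorname{conv}X$, and apply a much smaller generic translation. The mesh now lies in $\operatorname{int}\operatorname{conv}X$. Each plane $P_i=\partial H_i$ meets its convex hull and avoids its vertices, and no line $P_i\cap P_j$ lies in the plane of a triangle. By (1), moving the vertices of a fixed complex $K$ by at most $\delta$ changes $E$ by at most $4\pi|K|\delta$ in $L^1$. So the error of this step is arbitrarily small.

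Each $P_i$ cuts a triangle. Choose a point of $P_i$ inside this triangle that lies on no other $P_j$, and a tiny ball around it. Inside the ball, take a subtriangle strictly on one side of $P_i$. Move its barycenter to a point of the ball that is strictly on the other side and off the plane of the triangle. The mesh remains embedded. By (4), $E(H_i)$ changes by $+1$ or $-1$, according to our choice of sides. All other values change by at most one, and only if their plane meets the ball.

Finitely many such moves in disjoint balls give $E_Z(H_i)=n_i$ for all $i$, at arbitrarily small cost. The rest of each affected triangle can be triangulated without further vertices. ∎

**Proof of Corollary 1.** For each grid plane that meets $\operatorname{int}\operatorname{conv}X$, choose one half-space $H_i$ that it bounds. Apply Theorem 1 with $f=E_Y$ and $n_i=E_Y(H_i)$. The values at $\bar H_i$ then agree by (3). Every other grid plane has $Y$ and $Z$ strictly on the same side, so the values agree there too. Finally, homeomorphic triangulated surfaces have isomorphic subdivisions. Passing to such subdivisions changes neither the supports nor the displacement bound. ∎

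**Proof of Corollary 2.** Let $Y,Y'$ be connected meshes with equal Euler characteristic. Choose a dilate $X$ of $Y$ whose convex hull contains both in its interior. Corollary 1 gives meshes $Z_j$ with $\Theta(Y)=\lim\Theta(Z_j)=\Theta(X)$. Likewise, $\Theta(Y')=\Theta(X)$.

For the second claim, let $X$ be the dilate of $Y$ by a factor of $2$ about an interior point of $\operatorname{conv}Y$. Then $d_{\mathrm{ECT}}(Z_j,Y)\to0$, while the area, enclosed volume and diameter of $Z_j$ tend to those of $X$. ∎

### A.3 Exact realization

In this section, all surfaces other than the final limit and the auxiliary meshes are smooth and connected. A *$\theta$-path* for a plane $P$ is a path in the surface that joins the two open sides of $P$, along which every tangent plane makes an angle less than $\theta$ with $P$. A surface is *$\theta$-grazing* if every plane meeting the interior of its convex hull has a $\theta$-path. Every connected surface is $2$-grazing, since angles never exceed $\pi/2$.

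**Lemma 3 (Creating panels).** *Let $\mathcal P$ be a compact set of planes, each having a $\theta$-path in $Z$. There are smooth embeddings of $Z$, arbitrarily $C^1$-close to the inclusion, whose images have panels such that each plane of $\mathcal P$ cuts a panel at an angle less than $\theta$.*

*Proof.* By Whitehead's triangulation and secant approximation theorems [18, §§8–10], there are meshes $M_j$ with edge lengths tending to zero, and piecewise smooth homeomorphisms $\pi_j:Z\to M_j$ that converge to the inclusion together with their derivatives. After a perturbation, no four vertices of $M_j$ are coplanar.

We claim that, for large $j$, each plane of $\mathcal P$ cuts a triangle of $M_j$ at an angle less than $\theta$. Otherwise, along a subsequence, there are exceptional planes $P_j\to P\in\mathcal P$. The conditions on a $\theta$-path are open, so we may take a $\theta$-path for $P$ to be a smooth arc and push it sideways to get four disjoint ones.

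For large $j$, their images under $\pi_j$ cross $P_j$, and they meet only closed triangles at an angle less than $\theta$ to $P_j$. Each image therefore meets $P_j$ in a closed triangle that $P_j$ does not cut, and $P_j$ must contain a vertex of this triangle. For large $j$ these four vertices are distinct, which is a contradiction.

Cutting is an open condition. By compactness, the claim persists when the triangles are shrunk slightly about their barycenters. Take the shrunken triangles as panels. Mollify $\pi_j-\mathrm{id}$, and use a cutoff to leave it unchanged near the preimages of the closed panels. For large $j$ and fine mollification, the resulting smooth map is $C^1$-close to the inclusion, and hence is an embedding. ∎

**Lemma 4 (Reducing angles).** *Let $\mathcal P$ be a compact set of planes, each cutting a panel at an angle less than $\theta$, and let $\theta'>0$. Given any carving, there are finitely many disjoint segments in its uncarved part, with inclinations satisfying $\arctan|k|<\theta$, such that all sufficiently thin ridges along them provide a $\theta'$-path for every plane of $\mathcal P$.*

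*Proof.* Cover $\mathcal P$ by finitely many compact sets $\mathcal P_i$, each with a panel $D_i$ and a plane $Q_i$, such that:

- $Q_i$ makes an angle in $(0,\min(\theta,\pi/2))$ with $D_i$;
- every $P\in\mathcal P_i$ cuts $D_i$ and makes an angle less than $\theta'$ with $Q_i$;
- the segment $P\cap D_i$ is never parallel to $Q_i$.

Near a given plane this is achieved by taking $Q_i$ to be a slight generic rotation of it, and compactness gives the finite cover.

Choose pairwise disjoint open annuli $N_i\subset D_i$, bounded by concentric homothetic copies of $\partial D_i$. Place them so close to $\partial D_i$ that they are uncarved and every $P\in\mathcal P_i$ meets $N_i$. Through a point of $P\cap N_i$ runs a short segment in $N_i$ that is parallel to $Q_i$ and has its endpoints strictly on opposite sides of $P$. By compactness, finitely many such segments serve all of $\mathcal P_i$, with a uniform lower bound on the distance from the endpoints to the plane. Segments in the same annulus are parallel, so we may merge those that meet.

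Erect ridges along these segments, with flanks parallel to $Q_i$. The center line of a flank is its segment raised by $2|k|w$. For small $w$, these center lines are the required paths. ∎

Now fix the tame target $f$ and its compact set $\Omega$. Call a compact symmetric set $G\subset\mathcal H$ *settled* for $Z$ if none of its planes is tangent to $Z$ and $E_Z=f$ on $G$.

**Lemma 5 (One stage).** *Let $Z$ be $\theta$-grazing with $\theta\le1/20$, and suppose that $\chi(Z)=\chi(X)$ and $\Omega\subset\operatorname{int}\operatorname{conv}Z$. Let $G$ be settled for $Z$, and let $\theta',\varepsilon>0$. Then there are a $\theta'$-grazing surface $Z'$, a diffeomorphism $\Phi:Z\to Z'$, and an open set $B=-B\subset S^2$ of area less than $\varepsilon$, such that:*

1. *$|\Phi(y)-y|<\varepsilon$ for all $y$, and $|d\Phi(v)-v|\le5\theta|v|$ for all tangent vectors $v$;*
2. *the set $\{E_{Z'}\ne f\}$ has measure less than $\varepsilon$;*
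3. *$G\setminus(B\times\mathbb R)$ is settled for $Z'$, and $\Omega\subset\operatorname{int}\operatorname{conv}Z'$.*

*Moreover, every connected smooth surface can be made $\theta'$-grazing by a diffeomorphism that moves points by less than $\varepsilon$.*

*Proof.* Let $h(\nu)=\max_{y\in Z}y\cdot\nu$. By compactness, there is $\delta\in(0,\varepsilon/200)$ such that $T_yZ$ makes an angle less than $\theta'/2$ with $\nu^\perp$ whenever $y\cdot\nu>h(\nu)-3\delta$. Put

$$\mathcal P=\{(\nu,t):-h(-\nu)+\delta\le t\le h(\nu)-\delta\}.$$

*Panels.* Apply Lemma 3 to $\mathcal P$ to obtain a surface $Z_*$. Take the perturbation so small that points move by less than $\delta$, tangent planes turn by less than $\theta'/2$, and the derivative changes by at most $\theta/2$. We also keep $\Omega$ in the interior of the convex hull and keep $G$ settled. The latter is possible because transversality to a compact set of planes, and hence the topology of the corresponding slices, is stable under $C^1$-small isotopies.

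*Correction.* Let $W$ be the set of planes outside $G$ that cut a panel at an angle less than $\theta$. It contains $\mathcal P\setminus G$. Apply Proposition 1 with $g=f-E_{Z_*}$ and tolerance $\varepsilon/3$. The function $g$ vanishes on $G$, and on almost every plane that misses $\operatorname{conv}Z_*$. All other planes outside $W$ lie within $\delta$ of a parallel supporting plane of $Z$, so they have measure at most $16\pi\delta<\varepsilon/3$. Since the functions are integer-valued, the new transform differs from $f$ on a set of measure less than $2\varepsilon/3$.

*Angles.* Add the ridges of Lemma 4 for $\mathcal P$ to obtain $Z'$. By Lemma 1, we can make them so thin that their $L^1$ effect, their height and the area of their bands are less than $\varepsilon/3$. Add these bands to the sets $A$ and $B$ of Proposition 1, using an open neighborhood for $B$. This gives claim 2. The whole carving has slope at most $3\tan\theta$, and $(1+3\tan\theta)(1+\theta/2)\le1+5\theta$. This gives claim 1.

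*Settled values.* A half-space $H\in G\setminus(B\times\mathbb R)$ lies outside the closed set $A$. Its plane is therefore not tangent to $Z'$ at a carved point. It is not tangent at an uncarved point either, because it is not tangent to $Z_*$. Both $E_{Z'}$ and $E_{Z_*}$ are thus constant near $H$, and they agree almost everywhere there. Hence $E_{Z'}(H)=f(H)$. Carving preserves the convex hull, so claim 3 follows.

*Grazing.* The planes of $\mathcal P$ have $\theta'$-paths by Lemma 4. Any other plane that meets $\operatorname{int}\operatorname{conv}Z'$ can be written as $\{y\cdot\nu=t\}$ with $t>h(\nu)-\delta$. The complement of the panels in $Z_*$ is path-connected, is uncarved, and has the same convex hull as $Z'$. So it contains a path from above this plane to below it.

Choose $t'\in(t-\delta,t)$ larger than the final height of the path, and stop the path when it first reaches height $t'$. Every point on the shortened path comes from a point of $Z$ of height greater than $h(\nu)-3\delta$. By the choice of $\delta$, it is a $\theta'$-path.

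For the last assertion of the lemma, take $\theta=2$ and $G=\emptyset$, and omit the correction. ∎

**Proof of Theorem 2.**

*The sequence.* Put $\theta_n=2^{-n}/20$. By the last assertion of Lemma 5, there is a diffeomorphism $F_0:X\to Z_0$ onto a $\theta_0$-grazing surface that moves points by less than $\varepsilon/2$ and keeps $\Omega\subset\operatorname{int}\operatorname{conv}Z_0$. Set $G_0=\emptyset$. Fix a cylinder $\mathcal C=S^2\times[-\rho,\rho]$ containing all planes that meet the $\varepsilon$-neighborhood of $\operatorname{conv}X$. Outside $\mathcal C$ the conclusion is immediate.

Given $F_n:X\to Z_n$ and $G_n$, put

$$d_n=\inf\{|F_n(y)-F_n(y')|:|y-y'|\ge2^{-n}\}>0,\qquad\varepsilon_n=2^{-n-3}\min(\varepsilon,d_0,\dots,d_n).$$

Apply Lemma 5 with $\theta_n$, $\theta_{n+1}$ and $\varepsilon_n$ to obtain $Z_{n+1}$, $\Phi_n$ and $B_n$, and let $F_{n+1}=\Phi_n\circ F_n$. Both $E_{Z_{n+1}}$ and $f$ are piecewise constant, and the tangent planes form a closed null set. By claim 2 and inner regularity, we can therefore enlarge $G_n\setminus(B_n\times\mathbb R)$ to a set $G_{n+1}$ that is settled for $Z_{n+1}$ and whose interior covers $\mathcal C$ up to measure $2\varepsilon_n$.

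*The embedding.* Since $\sum\theta_n<\infty$ and $5\theta_n\le1/4$, claim 1 shows that $F_n$ converges in $C^1$ to a map $F$. Its derivative satisfies

$$|dF(v)|\ge\prod_n(1-5\theta_n)\,|dF_0(v)|,$$

and the product is positive, so $F$ is an immersion. Also $\|F-F_n\|_\infty\le d_n/4$, so $F(y)\ne F(y')$ whenever $|y-y'|\ge2^{-n}$. Hence $F$ is an embedding, and it moves points by less than $\varepsilon$.

*Stabilization.* By the Borel–Cantelli lemma, almost every $\nu$ lies in only finitely many $B_n$, and almost every point of $\mathcal C$ lies in $\operatorname{int}G_n$ for all large $n$. Recall that $G_{n+1}\supseteq G_n\setminus(B_n\times\mathbb R)$. For almost every $(\nu,t)\in\mathcal C$, there is consequently a single $\delta>0$ such that

$$\{\nu\}\times[t-\delta,t+\delta]\subset G_m\quad\text{for all large }m.$$

Fix such a pair, and put $\varphi_m=\nu\cdot F_m$ and $\varphi=\nu\cdot F$. For large $m$, the function $\varphi_m$ has no critical value in $[t-\delta,t+\delta]$. The inclusions between its sublevel sets in this range are thus homotopy equivalences, and these sets have Euler characteristic $f(\nu,t)$.

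*Cohomology of the limit slice.* Put $e_m=\|\varphi-\varphi_m\|_\infty+2^{-m}$ and $S_m=\{\varphi_m\le t+2e_m\}$. Then

$$\{\varphi\le t+e_m\}\subset S_m\subset\{\varphi\le t+3e_m\}.$$

Pass to a subsequence with $4e_m<\delta$ and with $3e_{m'}\le e_m$ for consecutive indices $m<m'$. We obtain

$$\{\varphi_m\le t-e_m\}\subset S_{m'}\subset S_m\subset\{\varphi_{m'}\le t+4e_m\}.$$

The inclusion of the first set in the third is a homotopy equivalence, and so is the inclusion of the second in the fourth. Hence $S_{m'}\subset S_m$ induces an isomorphism in rational homology. By continuity of Čech cohomology, the set $\{\varphi\le t\}=\bigcap S_m$ has finite-dimensional Čech cohomology, with Euler characteristic $f(\nu,t)$.

The same argument shows that $\{\varphi\ge t\}$ has finite-dimensional Čech cohomology. By the Mayer–Vietoris sequence, the level set $\{\varphi=t\}$ has finitely many components.

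*The slice is a surface.* For fixed $\nu$, discard three further null sets of levels $t$:

- those whose level set has infinite length, which form a null set by the coarea formula;
- those whose level set contains a triod, that is, three arcs meeting only in a common endpoint, which are countable by Moore's theorem [19];
- the local extreme values of $\varphi$, which are countable.

A continuum of finite length is locally connected, and a locally connected continuum without a triod is a point, an arc or a circle [20]. So each of the finitely many components of a remaining level set has one of these three forms.

By the Schoenflies theorem, a point or an arc has small neighborhoods that it does not separate. The function $\varphi-t$ would not change sign on such a neighborhood, and $t$ would be a local extreme value. Hence every component is a circle. It has an annular neighborhood because $X$ is orientable, and $\varphi-t$ has opposite signs on its two sides, again because $t$ is not a local extreme value.

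Thus $\{\varphi\le t\}$ is a compact surface with boundary, and its Euler characteristic is the Čech value $f(\nu,t)$. The map $F$ carries it homeomorphically onto $Z\cap\{y\cdot\nu\le t\}$. ∎
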